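# Chance-constrained optimization via randomization: how much does constraint removal buy?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the sampling-and-discarding approach, $N$ convex constraints in $d$ variables are drawn independently and $k$ of them are removed. Campi and Garatti showed that the worst-case probability of a violation larger than $\epsilon$ lies between a binomial tail and $\binom{k+d-1}{k}$ times that tail. We ask what is obtained in exchange, and prove that the same two expressions govern the cost.

Fix a cost target. Calibrate $\epsilon$ on the probability that a program with $N-k\ge d$ sampled constraints and no removal meets it. Then the optimal removal of $k$ constraints out of $N$ meets the target with a probability between the two expressions. This holds for every convex problem whose sampled programs are feasible. The lower bound is attained for all values of the parameters, and the factor in the upper bound cannot be reduced.

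In particular, when at least $2d$ constraints are retained, $O(\sqrt d)$ optimal removals raise any fixed positive probability of meeting a target to any fixed confidence, whatever the sample size. The proof rests on an inequality of Kruskal–Katona type for families of convex sets.

**Keywords:** Chance-constrained optimization, Scenario approach, Constraint removal, Isoperimetric inequalities.

## 1 Introduction

Let $\mathcal X\subseteq\mathbb R^d$ be a convex domain, and let $\mathcal X_\delta$ be convex sets indexed by a random parameter $\delta$ with distribution $\mathbb P$. Write $V(x)=\mathbb P\{x\notin\mathcal X_\delta\}$ for the violation probability of $x$. For a vector $c\neq0$, the chance-constrained program is

$$\mathrm{CCP}_\epsilon:\qquad \min_{x\in\mathcal X}c^Tx\quad\text{subject to: } V(x)\le\epsilon ,$$

and its optimal value is denoted by $J^*_\epsilon$.

A randomized approximation is obtained by sampling $N$ constraints, removing $k$ of them, and optimizing over the others. Call the solution $x^*$, and put

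$$B_{N,k}(\epsilon)=\sum_{i=0}^{k+d-1}\binom Ni\epsilon^i(1-\epsilon)^{N-i}.$$

Campi and Garatti [5] proved that

$$B_{N,k}(\epsilon)\ \le\ \sup\ \mathbb P^N\{V(x^*)>\epsilon\}\ \le\ \binom{k+d-1}{k}B_{N,k}(\epsilon), \tag{1}$$

where the supremum is over problems and removal rules. They assume that the sets are closed, that every finite subproblem has a unique solution and a feasible set with nonempty interior, and that $x^*$ almost surely violates the removed constraints. We call these *the assumptions of* [5].

Formula (1) gives the price of removal. The benefit is left to be read off the solver's output, or is compared with a value $J^*_{\epsilon-\nu}$ that the user does not know.

### 1.1 Objectives of this paper

We compare removal with its natural alternative, which is to remove nothing. Suppose that the plain sampled program meets a cost target in a given fraction of its runs. In what fraction is the target met once $k$ further constraints are drawn and the $k$ most costly ones are removed?

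One might expect the answer to depend entirely on the geometry of the problem. Theorem 1 gives bounds that do not:

> if the program with $N-k\ge d$ sampled constraints meets the target with probability $B_{N-k,0}(\epsilon)$, then the optimal removal of $k$ constraints out of $N$ meets it with a probability between the two sides of (1).

Only convexity, independent sampling and feasibility of the sampled programs are required. In (1), the left-hand side says that *some* problem is that risky. Here it says that *every* problem benefits that much.

The lower bound is the main result. It identifies exactly the least possible benefit of optimal removal, and it shows that the relevant scale for $k$ is $\sqrt d$. It is not claimed for greedy removal. The upper bound applies to every removal rule.

### 1.2 Related literature

The feasibility of scenario solutions was settled in [4] for $k=0$ and studied under removal in [2, 5]. Sharper bounds for particular removal schemes appear in [6, 16], and [3] contains recent certificates for optimal and sequential removal. These bounds concern the violation probability.

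On the side of the cost, the closest results are Theorem 2 in [5] and the analogous bound in [12]. Both count the sampled constraints violated by one fixed point. Applied to our question, this argument gives only the first $k+1$ of the $k+d$ terms of $B_{N,k}$, and it detects no benefit at all when $k<d$ (Section 3.1). The performance bounds in [13] require regularity of the constraints and of the distribution. Concentration in the Hamming distance on product spaces (see [17]) calls for a number of removals of order $\sqrt N$.

Our tools come from combinatorial geometry. Wegner [18] proved that nerves of convex sets are collapsible. Eckhoff [7] and Kalai [8] bounded the number of intersecting subfamilies, and Kalai [9] obtained the inequalities among these numbers by algebraic shifting. Lemma 2 below is a form of Kalai's shifting argument, and its linear independence step is the exterior algebra argument used in [1].

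Subfamilies that intersect after $k$ deletions have been studied under the name of *tolerance*, in connection with Helly and Leray numbers [11, 14]. To our knowledge, the sharp lower bound on their number in Theorem 2 is new, as is Theorem 1.

### 1.3 Structure of the paper

Section 2 states Theorem 1. Section 3 discusses its consequences and its counting version, and Section 4 contains the proofs. Section 5 gives guarantees that involve observable costs only. The examples establishing sharpness are in the Appendix.

## 2 Randomized chance-constrained optimization: performance results

Let $\delta^{(1)},\delta^{(2)},\dots$ be independent scenarios with distribution $\mathbb P$. For a finite set $R$ of indexes, let

$$J(R)=\inf\{c^Tx:\ x\in\mathcal X,\ x\in\mathcal X_{\delta^{(i)}}\text{ for all } i\in R\}.$$

These quantities are taken to be measurable. From now on, $\mathbb P$ also denotes the product probability, and $[n]=\{1,\dots,n\}$.

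**Assumption 1** *For every $n$, the sets $\mathcal X,\mathcal X_{\delta^{(1)}},\dots,\mathcal X_{\delta^{(n)}}$ almost surely have a common point.* □

Minimizers need not exist or be unique, and no nondegeneracy is required. The cost after the optimal removal of $k$ constraints out of $N$ is

$$J_{N,k}=\min\{J(R):\ R\subseteq[N],\ |R|=N-k\},$$

and $J_M=J_{M,0}$ is the cost of the plain program with $M$ scenarios.

For $N\ge k+d$, the function $B_{N,k}$ decreases continuously and strictly from $1$ to $0$ on $[0,1]$. The following definition is therefore well posed.

**Definition 1 (equivalent level)** *For $M\ge d$ and $t\in\mathbb R$, the equivalent level $\epsilon_M(t)\in[0,1]$ is the solution of*

$$B_{M,0}\big(\epsilon_M(t)\big)=\mathbb P\{J_M\le t\}. \qquad\square$$

The equivalent level is a rescaling of the probability of meeting the target $t$. It can be estimated by solving plain programs, without evaluating any violation probability.

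**Theorem 1** *Let Assumption 1 hold. Let $M\ge d$, $k\ge0$, $N=M+k$, $t\in\mathbb R$ and $\epsilon=\epsilon_M(t)$. Then*

$$B_{N,k}(\epsilon)\ \le\ \mathbb P\{J_{N,k}\le t\}\ \le\ \binom{k+d-1}{k}B_{N,k}(\epsilon). \tag{2}$$

*Moreover, $\epsilon_m(t)$ is nonincreasing in $m$. Hence the lower bound also holds with $\epsilon=\epsilon_m(t)$ for $d\le m\le M$, and the upper bound with $\epsilon=\epsilon_m(t)$ for $m\ge M$.* □

Removing $k$ constraints blindly leaves a plain program with $M$ scenarios. Thus (2) measures the value of choosing which constraints to remove. The proof is given in Section 4.3.

## 3 Remarks on Theorem 1

### 3.1 The quality of the bounds

The lower bound in (2) cannot be improved. For each $d$ and $\epsilon$, one linear program attains it for all $M$ and $k$ simultaneously (Appendix A.1).

The factor in the upper bound cannot be replaced by a smaller number for any $d$, $M$ and $k$. This is shown in Appendix A.2 with targets that are rarely met. We do not claim that the upper bound is attained at every $\epsilon$.

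For comparison, consider what follows from [4, 5], under the assumptions of [5], when only $\mathbb P\{J_M\le t\}$ is known. By [4], the plain solution has violation above $\eta$ with probability at most $B_{M,0}(\eta)$. For $\eta>\epsilon$, this is less than $\mathbb P\{J_M\le t\}$, so some point has cost at most $t$ and violation at most $\eta$. Removing the constraints that this point violates, and letting $\eta\downarrow\epsilon$, gives

$$\mathbb P\{J_{N,k}\le t\}\ \ge\ \sum_{i=0}^{k}\binom Ni\epsilon^i(1-\epsilon)^{N-i}.$$

For $k<d$, the right-hand side is at most $B_{M,0}(\epsilon)$, which blind removal already achieves. Theorem 1 supplies the missing $d-1$ terms.

### 3.2 An explicit formula for k

**Corollary 1** *In the setting of Theorem 1, let $\mathbb P\{J_M\le t\}\ge q>0$ and $\beta\in(0,1)$. If*

$$\sqrt{k+d}\ \ge\ \sqrt{\frac NM}\left(\sqrt{d-1}+\sqrt{\ln\frac1q}\right)+\sqrt{\frac12\ln\frac1\beta}, \tag{3}$$

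*then $\mathbb P\{J_{N,k}\le t\}\ge1-\beta$. Condition (3) holds if $M\ge2d$ and*

$$8\sqrt{d\ln\frac1{q\beta}}\ \le\ k\ \le\ d. \tag{4}$$
□

Since $J_M\le J_N$, the hypothesis may also be checked on the plain program with all $N$ scenarios.

For example, (3) holds with $d=1000$, $N=10^5$, $k=450$ and $q=\beta=10^{-6}$. A cost that the plain program reaches once in a million runs is then missed at most once in a million runs after the optimal removal of $0.45\%$ of the constraints.

The two sides of (2) together determine which targets can be reached with few removals.

**Corollary 2** *Consider a sequence of problems satisfying Assumption 1, with $d\to\infty$, sample sizes $M\ge2d$ and targets $t$. The following are equivalent:*

*(i) $\mathbb P\{J_M\le t\}=e^{-o(d)}$;*

*(ii) $\mathbb P\{J_{M+k,k}\le t\}\to1$ for some $k=o(d)$.* □

In words, $o(d)$ optimal removals reach exactly the same targets as $e^{o(d)}$ independent restarts of the plain program.

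### 3.3 A counting version

Let $C_1,\dots,C_n$ be convex, possibly empty, subsets of $\mathbb R^{d-1}$. Call $R\subseteq[n]$ *intersecting* if $\bigcap_{i\in R}C_i\neq\emptyset$. Let $f_{N,k}$ be the number of $N$-subsets of $[n]$ that contain an intersecting set of size $N-k$, and put

$$H_{N,k}(s)=\sum_{i=0}^{k+d-1}\binom si\binom{n-s}{N-i}.$$

This is the value of $f_{N,k}$ for $s$ hyperplanes in general position together with $n-s$ copies of the whole space.

**Theorem 2** *Let $d\le M\le N=M+k\le n$, and let $s\in\{0,\dots,n\}$.*

*(i) If $f_{M,0}\ge H_{M,0}(s)$, then $f_{N,k}\ge H_{N,k}(s)$.*

*(ii) If $f_{M,0}\le H_{M,0}(s)$, then $f_{N,k}\le\binom{k+d-1}{k}H_{N,k}(s)$.*

*(iii) If $f_{M,0}\ge H_{M,0}(s)$ and $M<n$, then $f_{M+1,0}\ge H_{M+1,0}(s)$.* □

Part (iii) is contained in Kalai's inequalities [9], and is included because Theorem 1 uses it.

For $M=d$, part (i) reduces to a case of the Kruskal–Katona theorem [10] and needs no geometry. For $M>d$, it needs more than Helly's theorem. Appendix A.3 shows that $d$ cannot be replaced by the number of constraints that determine the cost.

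## 4 Proofs

For a finite set $F$ of integers, $F_i$ denotes its $i$-th smallest element. A family $\mathcal F$ of $M$-subsets of an integer interval, with $M\ge d$, is called *$d$-increasing* if, for every $M$-subset $G$ of that interval,

$$F\in\mathcal F\ \text{ and }\ G_i\ge F_i\ \text{ for } i=1,\dots,d\quad\Longrightarrow\quad G\in\mathcal F .$$

We first replace the intersecting $M$-sets by a $d$-increasing family of the same size on which removal is no more effective. We then find the $d$-increasing family on which removal is least effective.

### 4.1 Three lemmas

We use Wegner's theorem [18] in the following form.

> For a finite family of convex sets in $\mathbb R^{d-1}$, the collection of intersecting index sets can be emptied by steps of this kind: choose a member $S$ with $|S|\le d-1$ that lies in a unique maximal member $T$ of the current collection, and delete all members containing $S$.

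For $d=1$, a single step with $S=\emptyset$ suffices.

**Lemma 1** *There is a finite list of pairs $(S_j,A_j)$ of disjoint subsets of $[n]$, with $|S_j|=d-1$, such that:*

*(a) a set $R$ with $|R|\ge d-1$ is intersecting if and only if $S_j\subseteq R$ and $R\cap A_j=\emptyset$ for some $j$, and this $j$ is unique;*

*(b) $S_i\cap A_j\ne\emptyset$ whenever $i<j$.*

*Proof.* Wegner's steps give pairs $(S_j,T_j)$ with two properties. The intervals $\{R:S_j\subseteq R\subseteq T_j\}$ partition the intersecting sets, and $S_i\not\subseteq T_j$ for $i<j$.

If a pair $(S,T)$ has $|S|<d-1$ and $S\ne T$, pick $v\in T\setminus S$. Replace the pair by $(S\cup\{v\},T)$ followed by $(S,T\setminus\{v\})$. Both properties are preserved, and both new pairs have a smaller difference $T\setminus S$, so the process terminates.

At the end, every pair with $|S|<d-1$ has $S=T$. Drop these pairs, and set $A_j=[n]\setminus T_j$ for the others. □

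For $0\le\ell\le n-d$, define

$$g_\ell=\#\{j:|A_j|\le\ell\},\qquad \alpha_\ell=\binom{n-d-\ell}{M-d}.$$

Fix $j$ and count the $N$-sets $R\supseteq S_j$ with $|R\cap A_j|\le k$. List the $n-d+1$ indexes outside $S_j$, starting with those in $A_j$. The condition says that the $(k+1)$-th listed element of $R\setminus S_j$ has position $\ell+1$ for some $\ell\ge|A_j|$. The count is therefore $\sum_{\ell\ge|A_j|}\binom\ell k\alpha_\ell$.

By Lemma 1(a), every set counted by $f_{N,k}$ arises in this way for some $j$. When $k=0$, exactly the intersecting sets arise, each once. Summing over $j$ gives

$$f_{M,0}=\sum_\ell g_\ell\,\alpha_\ell,\qquad f_{N,k}\le\sum_\ell g_\ell\binom\ell k\alpha_\ell . \tag{5}$$

**Lemma 2** *We have $g_\ell\le\binom{d+\ell-1}{d-1}$ for all $\ell$. Moreover, there is a $d$-increasing family $\mathcal F$ of $M$-subsets of $[n]$ such that $|\mathcal F|=f_{M,0}$ and at most $f_{N,k}$ of the $N$-subsets of $[n]$ contain a member of $\mathcal F$.*

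*Proof.* Choose $a_1,\dots,a_n\in\mathbb R^n$ whose $n^2$ entries are algebraically independent over $\mathbb Q$. All square minors of the matrix they form are nonzero. Let $b_1,\dots,b_n$ be the dual basis. Its entries generate the same field, so they are algebraically independent too.

Let $e_1,\dots,e_n$ be the standard basis. Write $a_R$, $b_R$, $e_R$ for the exterior products over $i\in R$ in increasing order. Let $W_{N,k}\subseteq\bigwedge^N\mathbb R^n$ be the span of the $b_R$ over the sets $R$ counted by $f_{N,k}$. It has dimension $f_{N,k}$.

Give a set $F$ the weight $\sum_{i\in F}2^i$. For a nonzero homogeneous element $\omega$ of the exterior algebra, let $\mathrm{lead}(\omega)$ be the heaviest $F$ such that $e_F$ appears in $\omega$. By Gaussian elimination, the number of leading sets of a subspace equals its dimension. Define

$$\mathcal F=\{\mathrm{lead}(\omega):\ 0\ne\omega\in W_{M,0}\},$$

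so that $|\mathcal F|=f_{M,0}$.

*Step 1: supersets.* Let $F=\mathrm{lead}(\omega)$ with $\omega\in W_{M,0}$, and let $D$ be a $k$-set disjoint from $F$. Expanding $e_D$ in the basis $b$ shows that $\omega\wedge e_D\in W_{N,k}$. Its leading set is $F\cup D$. Hence at most $f_{N,k}$ sets of size $N$ contain a member of $\mathcal F$.

*Step 2: monotonicity.* Let $F,G$ be $M$-sets with $G_i\ge F_i$ for all $i\le M$, and suppose that $G\notin\mathcal F$. We show that $F\notin\mathcal F$.

Form the matrix whose rows are the coordinates, in the basis $(e_T)$, of the elements $b_R$ that span $W_{M,0}$. A set lies outside $\mathcal F$ exactly when its column is in the span of the heavier columns.

Let $\pi$ be the permutation of $[n]$ that maps $G$ onto $F$ and $[n]\setminus G$ onto $[n]\setminus F$, increasingly in both cases. Then $\pi(i)\le i$ on $G$ and $\pi(i)\ge i$ off $G$. If $T$ is heavier than $G$, then

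$$\sum_{i\in T\setminus G}2^{\pi(i)}-\sum_{i\in G\setminus T}2^{\pi(i)}\ \ge\ \sum_{i\in T\setminus G}2^{i}-\sum_{i\in G\setminus T}2^{i}\ >\ 0,$$

so $\pi(T)$ is heavier than $F$.

Permuting the coordinates of all the $b_i$ by $\pi$ defines an automorphism of the field generated by their entries. It sends column $T$ to column $\pi(T)$, up to sign, and it preserves ranks. Thus column $F$ is in the span of heavier columns, and $F\notin\mathcal F$.

*Step 3: independent elements.* Fix $\ell\in\{0,\dots,n-d\}$. Put $p=d+\ell-1$ and $E=\mathrm{span}(e_1,\dots,e_p)$. For each $j$ with $|A_j|\le\ell$, enlarge $A_j$ to a set $A_j'$ of size $\ell$ disjoint from $S_j$, and let

$$L_j=\mathrm{span}\{b_i:i\notin A_j'\}=\{y:\ a_i^Ty=0\text{ for all } i\in A_j'\}.$$

By Lemma 1(a), $[n]\setminus A_j'$ is intersecting. So are its subsets, and therefore $\bigwedge^ML_j\subseteq W_{M,0}$.

The $p$ functionals $a_i^T$, $i\in S_j\cup A_j'$, are linearly independent on $E$. Hence $L_j\cap E$ has dimension $d-1$, and for each $m>p$ the space $L_j$ contains a vector $y_{j,m}\in e_m+E$.

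Let $\omega_j\in\bigwedge^{d-1}E$ be the exterior product of a basis of $L_j\cap E$. The inner product $\langle a_{S_i},\omega_j\rangle$ is the determinant of the functionals indexed by $S_i$, evaluated on this basis. It vanishes for $i<j$, because $S_i$ meets $A_j'$ by Lemma 1(b). It is nonzero for $i=j$, by the independence just noted.

The $\omega_j$ are thus linearly independent. Their span $\Omega_\ell$ has dimension $g_\ell$, which gives $g_\ell\le\binom{p}{d-1}$.

*Step 4: only the first $d$ elements matter.* Take a nonzero $\omega=\sum_j\gamma_j\omega_j\in\Omega_\ell$. Take a set $D\subseteq\{p+1,\dots,n\}$ of size $M-d+1$ that contains $p+1$. The element

$$\sum_j\gamma_j\,\omega_j\wedge\bigwedge_{m\in D}y_{j,m}$$

belongs to $W_{M,0}$. It equals $\omega\wedge e_D$ plus multiples of elements $e_T$ for which $T\setminus[p]$ is a proper subset of $D$. Every such $T$ is lighter than $D$. Therefore $\mathrm{lead}(\omega)\cup D\in\mathcal F$.

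For each $\ell$, this produces $g_\ell\alpha_\ell$ members of $\mathcal F$, all with $d$-th element $d+\ell$. By (5), these members exhaust $\mathcal F$. The elements of $D$ after $p+1$ were arbitrary, so membership in $\mathcal F$ depends only on the $d$ smallest elements.

Finally, let $F\in\mathcal F$ and $G_i\ge F_i$ for $i\le d$. By Step 4, $\{F_1,\dots,F_d,G_{d+1},\dots,G_M\}\in\mathcal F$. Step 2 then gives $G\in\mathcal F$. □

For a family $\mathcal F$, let $\mathcal F_{>u}$ be the subfamily of members whose smallest element exceeds $u$. The next lemma is the isoperimetric step.

**Lemma 3** *Let $1\le d\le M$, and let $\mathcal F$ be a $d$-increasing family of $M$-subsets of a finite integer interval $I$. Let $\mathcal H$ be the family of all $M$-subsets $F$ of $I$ with $F_d>s$. If $|\mathcal F|\ge|\mathcal H|$, then $|\mathcal F_{>u}|\ge|\mathcal H_{>u}|$ for every $u$.*

*Proof.* We use induction on $d$, for all $M$ and $I$ at once. For $d=1$, both families are defined by a threshold on the smallest element. They are nested, and so $\mathcal F\supseteq\mathcal H$.

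Let $d\ge2$. For $u\in I$, put

$$\mathcal F(u)=\{F\setminus\{u\}:\ F\in\mathcal F,\ F_1=u\},$$

and define $\mathcal H(u)$ in the same way. Both are families of $(M-1)$-subsets of $I\cap(u,\infty)$. The first is $(d-1)$-increasing. The second consists of all sets whose $(d-1)$-th element exceeds $s$. For $v\in I$ with $v>u$,

$$\mathcal F(v)\supseteq\mathcal F(u)_{>v},\qquad \mathcal H(v)=\mathcal H(u)_{>v}.$$

By the induction hypothesis, $|\mathcal F(u)|\ge|\mathcal H(u)|$ therefore implies $|\mathcal F(v)|\ge|\mathcal H(v)|$ for all such $v$.

Thus, in the sequence $|\mathcal F(u)|-|\mathcal H(u)|$, $u\in I$, all negative terms come before all nonnegative ones. The sum of the sequence is nonnegative. Each tail sum is either a sum of nonnegative terms or the whole sum with some negative terms omitted, so it is nonnegative as well. These tail sums are the differences $|\mathcal F_{>u}|-|\mathcal H_{>u}|$. □

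### 4.2 Proof of Theorem 2

The number $H_{N,k}(s)$ counts the $N$-subsets $R$ of $[n]$ with $R_{k+d}>s$.

(i) We may assume $k\ge1$. Take $\mathcal F$ from Lemma 2, and $\mathcal H$ from Lemma 3 with $I=[n]$. The hypothesis says that $|\mathcal F|\ge|\mathcal H|$.

Count the $N$-sets whose $M$ largest elements form a member of $\mathcal F$, according to the set $D$ of their $k$ smallest elements. Lemmas 2 and 3 give

$$f_{N,k}\ \ge\ \sum_{|D|=k}|\mathcal F_{>\max D}|\ \ge\ \sum_{|D|=k}|\mathcal H_{>\max D}|\ =\ H_{N,k}(s).$$

(ii) Classifying sets by the value $R_{k+d}=d+\ell$ gives

$$H_{N,k}(s)=\sum_{\ell>s-d}\binom{d+\ell-1}{k+d-1}\alpha_\ell .$$

Put $\theta_\ell=g_\ell-\binom{d+\ell-1}{d-1}\mathbf 1_{\{\ell>s-d\}}$. From (5) and the identity $\binom{d+\ell-1}{d-1}\binom\ell k=\binom{k+d-1}{k}\binom{d+\ell-1}{k+d-1}$, we obtain

$$f_{M,0}-H_{M,0}(s)=\sum_\ell\theta_\ell\alpha_\ell,\qquad f_{N,k}-\binom{k+d-1}{k}H_{N,k}(s)\le\sum_\ell\theta_\ell\alpha_\ell\binom\ell k. \tag{6}$$

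We have $\theta_\ell\ge0$ for $\ell\le s-d$ and, by Lemma 2, $\theta_\ell\le0$ for $\ell>s-d$. Let $\ell_0=\max\{s-d,0\}$. Since $\binom\ell k$ is nondecreasing in $\ell$, the last sum in (6) is at most $\binom{\ell_0}{k}\sum_\ell\theta_\ell\alpha_\ell$. This is nonpositive by hypothesis.

(iii) Passing from $M$ to $M+1$ multiplies $\alpha_\ell$ by $\rho_\ell=\max\{n-M-\ell,0\}/(M+1-d)$, which is nonincreasing in $\ell$. Hence

$$f_{M+1,0}-H_{M+1,0}(s)=\sum_\ell\theta_\ell\alpha_\ell\rho_\ell\ \ge\ \rho_{\ell_0}\sum_\ell\theta_\ell\alpha_\ell\ \ge\ 0 .\qquad\square$$

### 4.3 Proof of Theorem 1

Fix $t$ and consider the first $n$ scenarios. We claim that there are convex sets $C_1,\dots,C_n\subseteq\mathbb R^{d-1}$ such that a nonempty $R\subseteq[n]$ is intersecting exactly when $J(R)\le t$.

If $J([n])\le t$, take every $C_i$ equal to the whole space. Otherwise, choose $t'>t$ smaller than each of the finitely many values $J(R)$ that exceed $t$, and let

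$$C_i=\mathcal X\cap\mathcal X_{\delta^{(i)}}\cap\{x:c^Tx=t'\}.$$

These sets lie in a hyperplane, which we identify with $\mathbb R^{d-1}$. If $R$ is intersecting, then $J(R)\le t'$, and hence $J(R)\le t$.

Conversely, if $J(R)\le t$, some point feasible for $R$ has cost below $t'$. By Assumption 1, some point is feasible for $[n]$, and its cost is above $t'$. The segment between the two points is feasible for $R$ and crosses the hyperplane. This proves the claim.

For these sets, $f_{N,k}/\binom nN$ is a U-statistic with kernel $\mathbf 1_{\{J_{N,k}\le t\}}$. By the strong law for U-statistics, it converges almost surely to $\mathbb P\{J_{N,k}\le t\}$ as $n\to\infty$. Also, for $\eta\in[0,1]$,

$$H_{N,k}(\lfloor n\eta\rfloor)\Big/\binom nN\ \longrightarrow\ B_{N,k}(\eta).$$

The same limits hold with $(M,0)$ or $(M+1,0)$ in place of $(N,k)$.

Let $\epsilon<\eta\le1$. Then $B_{M,0}(\eta)<\mathbb P\{J_M\le t\}$, so $f_{M,0}\ge H_{M,0}(\lfloor n\eta\rfloor)$ for all large $n$. Parts (i) and (iii) of Theorem 2 give, in the limit,

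$$\mathbb P\{J_{N,k}\le t\}\ge B_{N,k}(\eta),\qquad \mathbb P\{J_{M+1}\le t\}\ge B_{M+1,0}(\eta).$$

Letting $\eta\downarrow\epsilon$ yields the lower bound in (2) and $\epsilon_{M+1}(t)\le\epsilon_M(t)$. Both statements are trivial if $\epsilon=1$.

For $0\le\eta<\epsilon$, part (ii) of Theorem 2 applies for all large $n$. Letting $n\to\infty$ and then $\eta\uparrow\epsilon$ yields the upper bound, which is trivial if $\epsilon=0$. □

### 4.4 Proof of Corollaries 1 and 2

We use Okamoto's inequalities [15]. If $Y$ is binomial with mean $\mu$ and $a\ge0$, then

$$\mathbb P\{\sqrt Y\le\sqrt\mu-a\}\le e^{-a^2},\qquad \mathbb P\{\sqrt Y\ge\sqrt\mu+a\}\le e^{-2a^2}. \tag{7}$$

*Corollary 1.* Since $B_{M,0}(\epsilon)\ge q$, the first inequality gives $\sqrt{M\epsilon}\le\sqrt{d-1}+\sqrt{\ln(1/q)}$. Condition (3) then implies $\sqrt{k+d}\ge\sqrt{N\epsilon}+\sqrt{\frac12\ln(1/\beta)}$. The second inequality gives $B_{N,k}(\epsilon)\ge1-\beta$, and (2) applies.

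Now let $M\ge2d$ and $k\le d$, so that $N/M\le1+k/(2d)\le3/2$. By the Cauchy–Schwarz inequality, the right-hand side of (3) is at most

$$\sqrt{d+k/2}+\sqrt{2\ln\tfrac1{q\beta}}.$$

On the other hand,

$$\sqrt{d+k}-\sqrt{d+k/2}\ \ge\ \frac{k/2}{2\sqrt{2d}} .$$

Hence (4) implies (3). □

*Corollary 2.* Under (i), apply Corollary 1 with $q=\mathbb P\{J_M\le t\}$, $\beta=1/d$ and $k=\lceil8\sqrt{d\ln(d/q)}\,\rceil=o(d)$.

Under (ii), $\ln\binom{k+d-1}{k}=o(d)$, so the upper bound in (2) gives $B_{N,k}(\epsilon)\ge e^{-o(d)}$. By (7), $M\epsilon\le N\epsilon\le(1+o(1))d$.

Let $\epsilon_0=(d-1)/M\le1/2$ and $\epsilon_1=\max\{\epsilon,\epsilon_0\}$, so that $\epsilon_1-\epsilon_0=o(d/M)$. Keeping only the last term of $B_{M,0}(\epsilon_1)$, we get

$$\mathbb P\{J_M\le t\}\ \ge\ \left[\binom{M}{d-1}\epsilon_0^{d-1}(1-\epsilon_0)^{M-d+1}\right]\left(\frac{1-\epsilon_1}{1-\epsilon_0}\right)^{M}.$$

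The bracket is the largest atom of a binomial distribution with variance at most $d$. By Chebyshev's inequality, it is at least a constant times $d^{-1/2}$. The second factor is $e^{-o(d)}$, which proves (i). □

## 5 Optimality results with an observable benchmark

Theorem 1 allows optimal removal to be measured against plain runs, whose costs can be observed. For $m\ge d$ and $\eta\in(0,1)$, define the quantile

$$Q_m(\eta)=\inf\{t:\ \mathbb P\{J_m\le t\}\ge B_{m,0}(\eta)\}.$$

**Theorem 3** *Let Assumption 1 hold, and let $d\le m\le N-k$.*

*(i) Let $\widehat J$ be the lowest cost among $r$ plain programs with $m$ scenarios each. Suppose that their samples are independent of each other and of the sample that defines $J_{N,k}$. Then*

$$\mathbb P\{J_{N,k}\le\widehat J\}\ \ge\ \mathbb E\big[(1-B_{m,0}(Z))^r\big],\qquad Z\sim\mathrm{Beta}(k+d,\,N-k-d+1). \tag{8}$$

*No larger bound holds for all convex problems.*

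*(ii) Suppose in addition that the assumptions of [5] hold for optimal removal. Let $0<\nu<\epsilon<1$ and*

$$\binom{k+d-1}{k}B_{N,k}(\epsilon)+\sum_{i=k+d}^{N}\binom Ni(\epsilon-\nu)^i(1-\epsilon+\nu)^{N-i}\le\beta. \tag{9}$$

*Then, with probability at least $1-\beta$, the solution has violation at most $\epsilon$ and cost at most $Q_m(\epsilon-\nu)$.*

*Proof.* We have $\mathbb P\{Z\ge\eta\}=B_{N,k}(\eta)$. Also, $Q_m(\eta)\le t$ if and only if $\eta\ge\epsilon_m(t)$. By Theorem 1,

$$\mathbb P\{J_{N,k}\le t\}\ \ge\ B_{N,k}(\epsilon_m(t))=\mathbb P\{Q_m(Z)\le t\}.$$

So $J_{N,k}$ is stochastically no larger than $Q_m(Z)$. Likewise, $J_m$ is distributed as $Q_m(Z')$ with $Z'\sim\mathrm{Beta}(d,m-d+1)$.

The function $Q_m$ is nonincreasing. The left-hand side of (8) is therefore at least the probability that $Z$ exceeds $r$ independent copies of $Z'$, which is the right-hand side. Sharpness is shown in Appendix A.1.

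For (ii), the first term of (9) bounds the probability of a violation above $\epsilon$, by (1). The second term equals $\mathbb P\{Z<\epsilon-\nu\}$, which bounds the probability that $J_{N,k}>Q_m(\epsilon-\nu)$. □

In Theorem 2 of [5], the benchmark is $J^*_{\epsilon-\nu}$ and the second sum starts at $k+1$. For $\beta<1/2$, that condition forces $N(\epsilon-\nu)<k+1$ and $N\epsilon>k+d-1$. Thus $\nu/\epsilon\to1$ when $d\to\infty$ and $k=o(d)$.

In the same regime, with $\beta$ fixed and $N\ge2d$, inequalities (7) show that (9) can be met with $N\epsilon=(1+o(1))d$ and $\nu/\epsilon\to0$. The two benchmarks differ, so neither theorem contains the other. The present one remains informative when few constraints are removed.

## Appendix

## A Illustrative examples

### A.1 The problem on which removal helps least

Consider the following weighted Chebyshev regression. A scenario is a pair $(u,w)$, where $u$ is uniform on $[0,1]$ and the weight $w\ge0$ is independent of $u$. We minimize $x_d\ge0$ subject to

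$$w\,\Big|u^{d-1}-\sum_{i=1}^{d-1}x_iu^{i-1}\Big|\le x_d .$$

If at most $d-1$ weights are positive, interpolation gives cost $0$.

At $d$ distinct nodes, the possible residual vectors are exactly those whose divided difference equals $1$. The cost of $d$ scenarios with positive weights is therefore

$$\Big(\sum_{i=1}^d\frac{1}{w_i\prod_{j\ne i}|u_i-u_j|}\Big)^{-1}>0. \tag{10}$$

By Helly's theorem, the cost of a larger sample is the maximum of the costs of its $d$-subsets.

Let $w=1$ with probability $\epsilon$ and $w=0$ otherwise. Almost surely, $J_{N,k}\le0$ exactly when at most $k+d-1$ weights are positive. Hence

$$\mathbb P\{J_{N,k}\le0\}=B_{N,k}(\epsilon)\qquad\text{for all }N\ge k+d .$$

So $\epsilon_M(0)=\epsilon$, and the lower bound in (2) is an equality.

Requiring unique solutions does not improve the bound. Add $\eta\sum_{i<d}x_i^2$ to the left-hand side of every constraint, including $0\le x_d$, and take $t=\sqrt\eta$. Solutions are now unique, and the probabilities converge to those above as $\eta\downarrow0$.

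For the sharpness of (8), take $w=e^{-\kappa\xi}$ with $\xi$ uniform on $[0,1]$, and let $\kappa\to\infty$. By (10), $-\kappa^{-1}\ln J_{N,k}$ converges almost surely to the $(k+d)$-th smallest of the $N$ values of $\xi$, which is distributed as $Z$. The same holds for each plain program, with $k=0$. The left-hand side of (8) therefore converges to the right-hand side.

### A.2 The need for the combinatorial factor

For $d=1$, the two sides of (2) coincide. For $d\ge2$, minimize $x_d$ subject to $|x_1-\delta|\le x_d$, with $\delta$ uniform on $[0,1]$. As $t\downarrow0$, the probability $q=\mathbb P\{J_M\le t\}$ is positive and tends to $0$, so $\epsilon\to1$.

Let $R\neq R'$ be $M$-subsets of $[N]$, and pick $i\in R'\setminus R$. The event $J(R')\le t$ forces $\delta^{(i)}$ to lie within $2t$ of a fixed other scenario of $R'$. Hence both subsets meet the target with probability at most $4tq$. Bonferroni's inequalities give $\mathbb P\{J_{N,k}\le t\}/q\to\binom Nk$. At the same time,

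$$\frac{B_{N,k}(\epsilon)}{q}\ \longrightarrow\ \frac{\binom N{k+d-1}}{\binom M{d-1}}=\frac{\binom Nk}{\binom{k+d-1}{k}} .$$

The ratio of $\mathbb P\{J_{N,k}\le t\}$ to the upper bound in (2) thus tends to $1$.

### A.3 The need for the dimension

Minimize $x_3\ge0$ in $\mathbb R^3$. With probability $\eta$, a scenario imposes no constraint. Otherwise it imposes $|x_i-u|\le x_3$, where $i$ is uniform on $\{1,2\}$ and $u$ is uniform on $[0,1]$. The cost of any sample is determined by at most two of its scenarios.

Take $t=0$, $M=3$ and $k=2$. Almost surely, a sample meets the target exactly when it has at most one constraint for each value of $i$. As $\eta\to0$,

$$\mathbb P\{J_3\le0\}\sim\tfrac32\eta,\qquad \mathbb P\{J_{5,2}\le0\}\sim\tfrac{35}8\eta .$$

The ratio tends to $35/12$. The lower bound in (2) with $2$ in place of $d=3$ would require a limiting ratio of at least $\binom53/\binom31=10/3$, so it fails.
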